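# Limits of convex data-driven synthesis for stochastic systems via barrier certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salamati, Lavaei, Soudjani, and Zamani compute a control barrier certificate and a controller for an unknown stochastic system from one scenario convex program. We ask which controllers such a program can discover. Suppose that the input set is compact, that the barrier is affine in the decision variables, and that the constraints at each state imply the barrier inequality there. We show that all feasible barriers then share one controller, possibly randomized. For the program of Salamati et al., this controller is a constant input known before any data are collected. Whenever the constraints at a state use only the transitions out of that state, so does the shared controller. Multipliers that depend on the observed successor make the program strictly stronger. We then determine, up to constants in the exponent, how many programs of this local kind must be fixed in advance to certify a whole class of systems. For a class of linear systems with $m$ inputs and an unstable pole $a$, the number is $a^{\Theta(m^2)}$ for large $a$. For $n$-dimensional single-input systems that have an $L$-Lipschitz certificate with Lipschitz drift and a fixed risk margin, it is $\exp\Theta((LH)^n)$ for long horizons $H$. With one constraint set per state–input pair and a controller continuous in the decision variables, the last count is $\exp\Theta((LH)^n\log(LH))$, even if the barrier is parametrized nonlinearly.

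## 1 Introduction

Safety-critical systems must often be controlled without a reliable model. Barrier certificates suit this task because they reduce a requirement on trajectories to an inequality on single transitions [2, 3, 4], and single transitions can be sampled. For verification the inequality is linear in the barrier, so the scenario approach [6, 7] applies.

Synthesis is harder because the controller $k$ enters through the unknown dynamics $f$. Salamati et al. [1], building on [4], avoid this difficulty by imposing

$$\mathbb E\big[B(f(x,u,w))\big]+\mathbf 1^\top\big(u-k(x)\big)\le B(x)+c\qquad\forall x,\ \forall u. \tag{1}$$

At $u=k(x)$ this is the usual barrier inequality. It is also jointly affine in $(B,k)$ and can be tested on sampled inputs. A non-convex problem therefore seems to have become convex. We ask what was lost in this step, and whether another convex condition can recover it.

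**Related Literature.** Chen et al. [5] reduce the number of samples needed for the deterministic version of (1), and [8] surveys data-driven certificates. Our question concerns what can be certified even with unlimited data.

Joint search for a Lyapunov function and a controller is known to be non-convex. Densities [9] and, for linear systems, changes of matrix variables [10] can restore convexity. Algebraic and topological obstructions to reformulating control problems as linear matrix inequalities are studied in [11].

The closest result we know is due to Grammatico, Blanchini, and Caiti [12]. They show that two control Lyapunov functions can be merged exactly when they share a control law. Theorem 2(a) is a stochastic counterpart for arbitrary convex families. We go further by determining which data the shared controller can depend on, and by deriving bounds on the number of programs that match in the exponent.

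Our tools are classical. Lemma 1 combines the minimax theorem with a form of Fan's inequality [14]. Theorem 4 uses Minty's treatment of monotone operators [15]. Counting pairwise incompatible solutions is familiar from mixed-integer convex representability [16].

**Contributions.** We study convex programs whose form is fixed before the data are seen and whose constraints at a state imply the barrier inequality at that state.

1. If the barrier is affine in the decision variables, the program only verifies one hidden controller. For (1) this controller is constant. For any other concave slack term it is independent of the system. If the constraints at $x$ use only transitions out of $x$, its action at $x$ depends only on those transitions (Theorem 2).
2. Every compact program that is affine in barrier and controller, with one closed constraint set per state–input pair, implies a version of (1) up to arbitrarily small slack. In this version the vector $\mathbf 1$ is replaced by a multiplier that depends on the successor's law (Theorem 3). One such program can do the work of exponentially many programs with system-independent slack (Theorem 5).
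3. Finite unions of convex programs are the remedy for non-convexity used in [7] and [1, Section 6]. For a linear class and a Lipschitz class, unions of local affine programs do no better than enumerating individual candidates, up to constants in the exponent (Theorems 6 and 7). For scenario programs on the Lipschitz class, this holds under every parametrization that keeps the controller continuous in the decision variables.

**Outline.** Section 2 defines the programs and states the problem. Section 3 identifies the hidden controller, and Section 4 studies multipliers. Section 5 counts programs. Section 6 revisits the temperature example of [1], and Section 7 concludes.

## 2 Preliminaries and Problem Statement

### 2.1 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and induced norms, $\mathbf 1$ for the vector of ones, and $\delta_x$ for the point mass at $x$. For compact $U$, the set $\mathcal P(U)$ of probability measures on $U$ is compact and metrizable in the weak topology. We use two standard results.

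- **KKM lemma** [13]. Let $T_1,\dots,T_r$ be closed subsets of the probability simplex in $\mathbb R^r$. If every point $t$ of the simplex lies in some $T_i$ with $t_i>0$, then $\bigcap_iT_i\ne\emptyset$.
- **Metric entropy** [17]. Let $X\subset\mathbb R^n$ be a box and $0<\varepsilon\le1\le L$. Every set of $L$-Lipschitz functions $X\to[0,1]$ contains an $\varepsilon$-net, in the supremum norm, with at most $\exp(\kappa(L/\varepsilon)^n)$ elements. The constant $\kappa$ depends only on $X$.

### 2.2 System Definition

**Definition 1.** A stochastic control system $\mathcal S$ evolves as $x(t+1)=f(x(t),u(t),w(t))$. Its state set $X\subset\mathbb R^n$ is Borel, its input set $U\subset\mathbb R^m$ is compact, and the noise is i.i.d. We write $P(\cdot|x,u)$ for the law of the successor and $P_x$ for the map $u\mapsto P(\cdot|x,u)$.

We assume that $u\mapsto\int B\,dP(\cdot|x,u)$ is finite and continuous whenever $B$ is continuous with at most polynomial growth.

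A specification consists of a nonempty initial set $X_{in}$, a disjoint unsafe set $X_u$, a horizon $H\ge1$, and a risk level $\rho\in(0,1)$. We put $X_s=X\setminus X_u$. A controller is a map $X_s\to U$, and a randomized controller is a map $X_s\to\mathcal P(U)$. Inputs applied on $X_u$ are arbitrary.

### 2.3 Control Barrier Certificates

**Definition 2.** A *candidate* is a pair $(B,c)$, with $B\ge0$ continuous of at most polynomial growth and $c\ge0$, such that for some $\gamma\ge0$ and $\lambda>0$,

$$B\le\gamma\ \text{ on }X_{in},\qquad B\ge\lambda\ \text{ on }X_u,\qquad\gamma+cH\le\rho\lambda. \tag{2}$$

It is a *control barrier certificate* (CBC) for $\mathcal S$ if $\min_u\int B\,dP(\cdot|x,u)\le B(x)+c$ for all $x\in X_s$.

In [1], $\gamma=1$ and the inequality is imposed on all of $X$. Our impossibility results also apply to that more restrictive setting.

**Theorem 1** ([2, 4]). *Let $(B,c)$ be a candidate and $\mu$ a universally measurable randomized controller such that*

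$$\iint B\,dP(\cdot|x,u)\,\mu(du|x)\le B(x)+c\qquad\forall x\in X_s.$$

*From every state in $X_{in}$, the closed loop reaches $X_u$ within $H$ steps with probability at most $\rho$.*

Indeed, if $\tau$ is the hitting time of $X_u$, then $\lambda\,\mathbb P(\tau\le H)\le\mathbb E\,B(x(\tau\wedge H))\le\gamma+cH$.

### 2.4 Problem Statement

**Definition 3.** A *convex program* has two parts.

- A convex set $D\subset\mathbb R^p$ and a candidate $(B_d,c_d)$ for each $d\in D$. These do not depend on the system. We write
$$\Delta(x,\nu,d)=\int B_d\,d\nu-B_d(x)-c_d,\qquad\Delta_{\mathcal S}(x,u,d)=\Delta\big(x,P(\cdot|x,u),d\big).$$
- For each system $\mathcal S$ and each $x\in X_s$, a convex set $F_x(\mathcal S)\subset D$ on which $\min_u\Delta_{\mathcal S}(x,u,d)\le0$.

The program *certifies* $\mathcal S$ if $\bigcap_{x\in X_s}F_x(\mathcal S)\ne\emptyset$. It is *affine* if $c_d$ and every $B_d(x)$ are affine in $d$.

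The vector $d$ may contain any number of auxiliary variables. We distinguish three nested classes by how they use the data.

**Definition 4.**

1. A program is *local* if $F_x(\mathcal S)$ depends on $\mathcal S$ only through $P_x$.
2. A *scenario program* has controllers $k_d$, with $d\mapsto k_d(x)$ continuous, and convex sets $C(x,u,\nu)\subset D$. Neither depends on the system. They satisfy $F_x(\mathcal S)=\bigcap_uC(x,u,P(\cdot|x,u))$ and
$$d\in C(x,u,\nu),\quad k_d(x)=u\quad\Longrightarrow\quad\Delta(x,\nu,d)\le0. \tag{3}$$
3. A *slack program* is an affine scenario program with
$$C(x,u,\nu)=\{d\in D:\Delta(x,\nu,d)\le\varphi(x,u,d)\}.$$
Here $\varphi$ is lower semicontinuous in $u$, each $\varphi(x,u,\cdot)$ is finite and concave or identically $+\infty$, and $\varphi(x,k_d(x),d)\le0$.

Condition (1) is the slack program with $\varphi=\mathbf 1^\top(k_d(x)-u)$. Verification of a fixed controller $k$ is also a slack program, with $\varphi=0$ at $u=k(x)$ and $\varphi=+\infty$ elsewhere. For each system, the sets and maps defining a program are assumed jointly Borel in $(x,u,d)$.

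**Problem 1.** Determine which systems a program in each class can certify. Given a class of systems, find the least number of programs such that every system in the class is certified by one of them.

**Remark 1.** These programs have exact access to all transition laws. A finite-sample test of the kind proposed in [1] is meant to accept only when the exact program is feasible, except with probability $\beta$. If the exact program does not certify $\mathcal S$, such a test accepts $\mathcal S$ with probability at most $\beta$, whatever the sample size.

## 3 The Controller Hidden in a Convex Program

We first exchange the quantifiers over inputs and decision variables.

**Lemma 1.** *Let $F$ be a nonempty convex subset of $\mathbb R^p$. Let $g(u,d)$, defined on $U\times F$, be lower semicontinuous in $u$, with each $g(u,\cdot)$ finite and concave or identically $+\infty$.*

*(a) Suppose $g$ is finite and continuous in $u$, and $\min_ug(u,d)\le0$ for all $d\in F$. Then some $\mu\in\mathcal P(U)$ satisfies $\int g(u,d)\,\mu(du)\le0$ for all $d\in F$.*

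*(b) Suppose a continuous map $k:F\to U$ satisfies $g(k(d),d)\le0$ for all $d\in F$. Then some $u^*\in U$ satisfies $g(u^*,d)\le0$ for all $d\in F$.*

*Proof.* Each $d$ imposes a closed condition on $\mu$ or $u^*$. By compactness it suffices to treat finitely many points $d_1,\dots,d_r$. For $t$ in the simplex, put $d(t)=\sum_it_id_i$.

(a) The set $V=\{(\int g(u,d_i)\,\mu(du))_{i\le r}:\mu\in\mathcal P(U)\}$ is compact and convex. If it misses the nonpositive orthant, strict separation gives a point $t$ of the simplex with $t^\top v>0$ on $V$. Taking point masses yields
$$g(u,d(t))\ge\sum_it_i\,g(u,d_i)>0\qquad\forall u\in U,$$
which contradicts the hypothesis.

(b) The sets $T_i=\{t:g(k(d(t)),d_i)\le0\}$ are closed. By concavity,
$$\sum_it_i\,g(k(d(t)),d_i)\le g(k(d(t)),d(t))\le0.$$
Hence every $t$ lies in some $T_i$ with $t_i>0$. The KKM lemma gives $t^*\in\bigcap_iT_i$, and we take $u^*=k(d(t^*))$. ∎

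**Theorem 2.** *Consider an affine convex program.*

*(a) For every system $\mathcal S$ there is a universally measurable randomized controller $\mu$ such that*
$$\int\Delta_{\mathcal S}(x,u,d)\,\mu(du|x)\le0\qquad\forall x\in X_s,\ \forall d\in F_x(\mathcal S). \tag{4}$$
*In particular, if the program certifies $\mathcal S$, then $\mathcal S$ has risk at most $\rho$ under $\mu$.*

*(b) If the program is local, one can take $\mu(\cdot|x)=\pi(x,P_x)$ for a single rule $\pi$ that serves all systems.*

*(c) If it is a scenario program, this rule can be taken deterministic.*

*(d) If it is a slack program, one deterministic controller $k^*$ satisfies (4) for all systems.*

*Proof.* Apply Lemma 1(a) with $F=F_x(\mathcal S)$ and $g=\Delta_{\mathcal S}(x,\cdot,\cdot)$. The measures satisfying (4) at $x$ form a nonempty compact set, which is all of $\mathcal P(U)$ if $F$ is empty. Choose an element with the fixed selector of Appendix A, which makes the choice universally measurable in $x$. With Theorem 1, this proves (a).

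For a local program, both $F$ and $g$ are determined by $(x,P_x)$. So is the selected measure, which proves (b).

For a scenario program, (3) gives $\Delta_{\mathcal S}(x,k_d(x),d)\le0$ on $F_x(\mathcal S)$. Using Lemma 1(b) in place of Lemma 1(a) proves (c).

For (d), apply Lemma 1(b) with $F=D$ and $g=\varphi(x,\cdot,\cdot)$, neither of which involves the system. We obtain $k^*(x)$ with $\varphi(x,k^*(x),d)\le0$ on $D$. Every $d\in F_x(\mathcal S)$ then satisfies
$$\Delta_{\mathcal S}(x,k^*(x),d)\le\varphi(x,k^*(x),d)\le0.$$
∎

**Remark 2.** Parts (b) and (d) have converses. For a measurable rule $\pi$, inequality (4) defines a local affine program, and verifying a fixed controller is a slack program. Thus local affine programs have exactly the power of verifying a rule $\pi$, and slack programs have exactly the power of verifying a controller chosen in advance.

For (1) the hidden controller is explicit, and the effect is already present in the sampled program.

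**Corollary 1.** *Let $u^\circ$ maximize $\mathbf 1^\top u$ over $U$.*

*(a) If $(B,c,k)$ satisfies (1) and $k$ takes values in $U$, then $(B,c)$ satisfies the barrier inequality under the constant input $u^\circ$.*

*(b) For every dataset, the optimal value of the sampled synthesis program in [1, Section 5] is unchanged if the controller is restricted to be constant.*

*Proof.* For (a), put $u=u^\circ$ in (1) and use $\mathbf 1^\top(u^\circ-k(x))\ge0$.

For (b), that program minimizes a scalar $\mathcal K$, and $U=\{u:\mathcal Au\le\mathsf b\}$. The controller appears only in the constraints
$$\frac1{\hat N}\sum_{j=1}^{\hat N}B(x_{ij}^+)+\mathbf 1^\top(u_i-k(x_i))-B(x_i)-c+\delta\le\mathcal K,\qquad\mathcal Ak(x_i)\le\mathsf b+\mathcal K\mathbf 1,$$
where $x_{ij}^+$ are the observed successors of $(x_i,u_i)$ and $\delta$ is a fixed margin. Given a feasible point, let $i^*$ maximize $\mathbf 1^\top k(x_i)$. Replacing $k$ by the constant $k(x_{i^*})$ preserves every constraint. ∎

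## 4 Synthesis with Successor-Dependent Multipliers

By Theorem 2(d), a better slack term cannot make the hidden controller depend on the data. We therefore let the multiplier depend on the law $\nu$ of the successor:

$$\Delta(x,\nu,d)+\psi(x,u,\nu)^\top\big(k_d(x)-u\big)\le0. \tag{5}$$

If $B_d$, $c_d$, and $k_d$ are affine in $d$, then (5) is affine in $d$ and satisfies (3) for every $\psi$. Condition (1) is the case $\psi=-\mathbf 1$. The next theorem shows that this form is universal among compact affine scenario programs.

**Theorem 3.** *Consider an affine scenario program in which $D$ is compact, each $k_d(x)$ is affine in $d$, and each $C(x,u,\nu)$ is closed. For every $\varepsilon>0$ there is a multiplier $\psi$ such that the left side of (5) is at most $\varepsilon$ on $C(x,u,\nu)$, for all $(x,u,\nu)$.*

*Proof.* Fix $(x,u,\nu)$ with $C(x,u,\nu)\ne\emptyset$. The set
$$W=\big\{\big(k_d(x)-u,\ \Delta(x,\nu,d)\big):d\in C(x,u,\nu)\big\}$$
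is compact and convex. By (3), it misses the closed ray $\{0\}\times[\varepsilon,\infty)$. Strict separation gives $v\in\mathbb R^m$ and $t\ge0$ with
$$\max_{(z,s)\in W}\,(v^\top z+ts)<t\varepsilon.$$
If $t>0$, take $\psi=v/t$. If $t=0$, then $v^\top z$ has a negative maximum on $W$ while $s$ is bounded. A large positive multiple of $v$ then works. ∎

The hidden controller of (5) is described by a variational inequality.

**Theorem 4.** *Fix $\mathcal S$ and $x\in X_s$, and put $\Psi(u)=\psi(x,u,P(\cdot|x,u))$. Suppose $u^*\in U$ satisfies $\Psi(u^*)^\top(v-u^*)\ge0$ for all $v\in U$. Let $F_x(\mathcal S)$ be the set defined by (5).*

*(a) Every $d\in F_x(\mathcal S)$ satisfies $\Delta_{\mathcal S}(x,u^*,d)\le0$.*

*(b) Suppose that $\|\Psi\|\le\bar\Psi$ and $(\Psi(u)-\Psi(v))^\top(u-v)\ge\alpha\|u-v\|^2$ on $U$, with $\alpha>0$. If $\Delta_{\mathcal S}(x,\cdot,d)$ is $\ell$-Lipschitz and*
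$$\Delta_{\mathcal S}(x,u^*,d)+\frac{\ell^2}{4\alpha}+\bar\Psi\,\|k_d(x)-u^*\|\le0,$$
*then $d\in F_x(\mathcal S)$.*

*Proof.* For (a), put $u=u^*$ in (5) and take $v=k_d(x)$.

For (b), let $s=\|u-u^*\|$. The assumptions give $\Psi(u)^\top(u-u^*)\ge\alpha s^2$. The left side of (5) is therefore at most
$$\Delta_{\mathcal S}(x,u^*,d)+\ell s-\alpha s^2+\bar\Psi\,\|k_d(x)-u^*\|,$$
and $\ell s-\alpha s^2\le\ell^2/(4\alpha)$. ∎

**Remark 3.** Let $x^+=f_0(x)+G(x)u+w$, with $U$ convex, $f_0$ unknown, and $G$ known and of full column rank. Let $\bar\nu$ denote the mean of $\nu$, and take $\psi$ to be a positive multiple of $G(x)^\top(\bar\nu-x_{\rm ref})$. Then $u^*$ brings the expected successor closest to $x_{\rm ref}$. Replacing $\nu$ by the empirical law of the observed successors gives a linear program of the same size as that of [1], built from the same data.

**Theorem 5.** *Consider the systems $x^+=Ax+u+w$ on $\mathbb R^n$ with $\|A\|\le a$. Let $w$ have a fixed centered Gaussian law with $\sigma^2:=\mathbb E\|w\|^2\le1/H$. Take*
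$$X_{in}=\{\|x\|\le1\},\quad X_u=\{\|x\|\ge20\},\quad U=[-20a,20a]^n,\quad\rho\in[0.01,0.49].$$
*One program of the form (5) certifies all these systems. Any family of slack programs that certifies them all has at least $(a/40)^{n^2}$ members.*

*Proof.* Take $B=\|x\|^2$ and $c=\sigma^2$, so that (2) holds with $\gamma=1$ and $\lambda=400$. Let $k_d(x)=Kx$, with decision variable $K$ subject to $\|K\|\le a$, and let $\psi=\bar\nu$. At $K=-A$, the left side of (5) equals
$$\|Ax+u\|^2-\|x\|^2-\|Ax+u\|^2\le0.$$

Now suppose one slack program, with hidden controller $k^*$, certifies both $A$ and $A'$. For a unit vector $x$, each of the events
$$\|Ax+k^*(x)+w\|<20,\qquad\|A'x+k^*(x)+w\|<20$$
has probability greater than $1/2$. They intersect, so $\|(A-A')x\|<40$. The matrices certified by one program thus lie in an operator-norm ball of radius $40$. Comparing volumes in $\mathbb R^{n^2}$ gives the bound. ∎

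## 5 The Number of Convex Programs in the Non-convex Setting

By Theorem 2(b), the hidden controller of a local affine program cannot use information about the second step. We now measure what this costs.

### 5.1 Linear Systems

Let $x=[y;z]\in\mathbb R^{2m}$ and consider

$$\mathcal S_\Theta:\qquad y^+=ay+\Theta^{-1}z+w,\qquad z^+=u,\qquad\|\Theta-I\|\le\tfrac12. \tag{6}$$

Only $\Theta$ is unknown. The noise is centered Gaussian with $\sigma^2:=\mathbb E\|w\|^2\le1/H$. With $R=25a$, put
$$X_{in}=\{\|y\|\le1,\ \|z\|\le1\},\quad X_s=\{\|y\|<R,\ \|z\|<3aR\},\quad U=[-300a^3,300a^3]^m.$$

**Theorem 6.** *Let $a\ge200$, $H\ge2$, and $\rho\in[0.01,0.49]$. Every system (6) has a quadratic CBC with a linear controller. The least number $M$ of local affine programs that together certify all these systems satisfies*
$$(a/200)^{m^2}\le M\le(1+3a^2)^{m^2}.$$
*The lower bound holds for all templates and any number of decision variables.*

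*Proof. Upper bound.* Fix an admissible $\Theta_0$ and define
$$\xi=ay+\Theta_0^{-1}z,\qquad B=\|y\|^2+2\|\xi\|^2,\qquad k=-a\Theta_0\xi,\qquad c=(1+2a^2)\sigma^2.$$
On $X_s$ we have $\|\xi\|\le7aR$, so $\|k\|\le262.5a^3$ and $k\in U$.

Since $z=\Theta_0(\xi-ay)$, we have $\|z\|\le3a\sqrt B$. Together with $\|y\|\le\sqrt B$, this gives $B\ge\lambda:=625a^2$ on $X_u$. On $X_{in}$ we have $B\le\gamma:=1+2(a+2)^2$. Hence $\gamma+cH\le5a^2\le\rho\lambda$, and $(B,c)$ is a candidate.

Suppose $\|\Theta-\Theta_0\|\le1/(3a^2)$, and put $\zeta=\Theta^{-1}(\Theta_0-\Theta)(\xi-ay)$. Under $k$, the system $\mathcal S_\Theta$ satisfies $y^+=\xi+\zeta+w$ and $\xi^+=a(\zeta+w)$. Therefore
$$\mathbb E\,B(x^+)=\|\xi+\zeta\|^2+2a^2\|\zeta\|^2+c\le\tfrac32\|\xi\|^2+(3+2a^2)\|\zeta\|^2+c.$$
By the Cauchy–Schwarz inequality,
$$\|\zeta\|^2\le\frac{4(2+a^2)}{9a^4}\Big(\|y\|^2+\tfrac12\|\xi\|^2\Big).$$
Since $4(2+a^2)(3+2a^2)\le9a^4$, we get $\mathbb E\,B(x^+)\le B(x)+c$.

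The admissible matrices have a $1/(3a^2)$-net with at most $(1+3a^2)^{m^2}$ points. For each point $\Theta_0$, use the program that verifies the single triple $(B,c,k)$.

*Lower bound.* Suppose one local affine program certifies $\mathcal S_\Theta$ and $\mathcal S_{\Theta'}$. Fix a unit vector $y$ and start at $x=[y;0]$. The map $P_x$ is the same for both systems. By Theorem 2(b), their hidden controllers draw the first input $u$ from the same law. Couple the systems by using the same $u$ and the same noises $w_0,w_1$.

Put $v=a^2y+aw_0+w_1$. After two steps, the first components of the two states are $v+\Theta^{-1}u$ and $v+\Theta'^{-1}u$, whatever the second inputs are. Each has norm at least $R$ with probability at most $\rho$. Markov's inequality also gives
$$\mathbb P(\|aw_0+w_1\|\ge R)\le\frac{(1+a^2)\sigma^2}{R^2}\le\frac1{625}.$$
As $2\rho+1/625<1$, some outcome makes all three norms smaller than $R$.

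For that outcome, $\|\Theta v+u\|$ and $\|\Theta'v+u\|$ are at most $3R/2$. Thus $\|(\Theta-\Theta')v\|\le3R$. Using $\|\Theta-\Theta'\|\le1$, we obtain $a^2\|(\Theta-\Theta')y\|\le4R$. Since $y$ was arbitrary, $\|\Theta-\Theta'\|\le100/a$.

The matrices certified by one program therefore lie in a ball of radius $100/a$. Covering a ball of radius $1/2$ in $\mathbb R^{m^2}$ takes at least $(a/200)^{m^2}$ such balls. ∎

### 5.2 Lipschitz Systems

Let $X=[0,7]\times[0,1]^{n-1}$ and $U=[0,1]$. Let $e$ be the first coordinate vector, and put $Q_j=[0,1]^n+2je$ for $j=0,\dots,3$. Take $X_{in}=Q_0$ and $X_u=Q_3$.

Fix $0\le\rho_0<\rho<1$. Let $\Sigma$ be the class of systems that have a CBC $B:X\to[0,1]$ with the following properties:

- $\lambda=1$ and $\gamma+cH\le\rho_0$;
- $B$ is $L$-Lipschitz;
- $\int B\,dP(\cdot|x,u)$ is $L$-Lipschitz in each of $x$ and $u$.

This is the type of regularity assumed in [1]. Let $M_{\rm loc}$ be the least number of local affine programs that together certify $\Sigma$. Let $M_{\rm scn}$ be the least number of scenario programs that do so, where these programs *need not be affine*.

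**Theorem 7.** *Let $L\ge4$ and $H\ge20/(1-\rho)$. Put*
$$J=\Big\lfloor\frac{(1-\rho)LH}{40}\Big\rfloor,\qquad\bar J=\frac{LH}{\rho-\rho_0}.$$
*There is a constant $\kappa_n$, depending only on $n$, such that*

*(a) $J^n\log2\le\log M_{\rm loc}\le\kappa_n\bar J^{\,n}$;*

*(b) $J^n\log J\le\log M_{\rm scn}\le\kappa_n\bar J^{\,n}\log\bar J$.*

*Both upper bounds are achieved by programs whose decision set is a single point. Both lower bounds hold already for systems that have a certificate of zero risk.*

*Proof. Upper bounds.* Put $\varepsilon=(\rho-\rho_0)/(6H)$, so that $L/\varepsilon=6\bar J$. Take an $\varepsilon$-net of the $L$-Lipschitz functions $X\to[0,1]$ that equal one on $X_u$. For each member $B'$ with $\gamma':=\max_{X_{in}}B'\le\rho$, put $c'=(\rho-\gamma')/H$. Then $(B',c')$ is a candidate.

Let $\mathcal S\in\Sigma$ have certificate $(B,c)$, and choose $B'$ within $\varepsilon$ of $B$. Then $\gamma'\le\gamma+\varepsilon\le\rho$ and $c'\ge c+5\varepsilon$. Replacing $B$ by $B'$ changes the expected increment by at most $2\varepsilon$, so $(B',c')$ is a CBC for $\mathcal S$. Checking this at each state is a local program with a one-point decision set. The entropy bound gives the upper bound in (a).

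For (b), partition $X_s$ into $O_n(\bar J^{\,n})$ cells of diameter at most $\varepsilon/L$. Take an $\varepsilon/L$-net of $U$ with $O(\bar J)$ points. In each cell, choose one state and round a valid input for $B$ at that state to the net. Under the resulting piecewise constant controller, the expected increment of $B$ is at most $c+3\varepsilon$. That of $B'$ is then at most $c+5\varepsilon\le c'$. Enumerating all pairs of a net function and a piecewise constant controller gives the upper bound in (b).

*Common construction for the lower bounds.* Put
$$h=\frac5{(1-\rho)H},\qquad\ell=\frac L4,\qquad r=\frac h\ell,\qquad\mathcal G=\{r,3r,\dots,(2J-1)r\}.$$
Then $h\le1/4$, $J\ge2$, and $2Jr\le1$. For $p\in\mathcal G^n$, define $b_p(x)=\max\{0,h-\ell\|x-p\|\}$. These functions are positive on disjoint open balls contained in $Q_0$.

Let $\chi_j(x)=\max\{0,1-2\operatorname{dist}(x,Q_j)\}$. At most one $\chi_j$ is positive at any point. Let $q_j(x)\in Q_0$ be the projection of $x$ onto $Q_j$, shifted by $-2je$.

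By (2), every candidate satisfies
$$h(\lambda-\gamma)\ge5\lambda/H>4c. \tag{7}$$

*Lower bound in (a).* For $\omega:\mathcal G^n\to\{1,2\}$, put $h_\omega(x)=\max_pb_p(x-2\omega(p)e)$. Define
$$\begin{aligned}P_\omega(\cdot|x,u)={}&\chi_0(x)\big[(1-u)\,\delta_{q_0(x)+2e}+u\,\delta_{q_0(x)+4e}\big]\\&+\sum_{j=1}^2\chi_j(x)\big[(1-h_\omega(x))\,\delta_{q_j(x)}+h_\omega(x)\,\delta_{7e}\big]+\Big(1-\sum_{j=0}^2\chi_j(x)\Big)\delta_0.\end{aligned}$$
From $p$, the input chooses between two copies of $p$. Copy $\omega(p)$ fails with probability $h$ and otherwise returns to $p$. The other copy always returns to $p$.

For $B=h_\omega+\chi_3$, we have
$$\int B\,dP_\omega(\cdot|x,u)=\chi_0(x)\big[(1-u)h_\omega(q_0(x)+2e)+u\,h_\omega(q_0(x)+4e)\big]+h_\omega(x).$$
The bracket vanishes for at least one $u\in\{0,1\}$. Hence $B$ is a CBC with $\gamma=c=0$. Both $B$ and the displayed function have Lipschitz constants at most $2+2\ell\le L$, so the system belongs to $\Sigma$.

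Suppose one local affine program certifies two systems with $\omega(p)\ne\omega'(p)$. They have the same $P_p$, so Theorem 2(b) gives them the same input law at $p$. Under that law, some copy $j$ is reached with probability at least $1/2$. After exchanging names, assume $\omega(p)=j$. Let $(B,c)$ now be a feasible candidate for $\omega$, with constants $\gamma,\lambda$.

The input has no effect at the two copies, so the barrier inequalities there give
$$B(p+2je)\ge B(p)+h(\lambda-\gamma)-c,\qquad B(p+2(3-j)e)\ge B(p)-c.$$
Inequality (4) at $p$ then yields
$$B(p)+c\ge B(p)+\tfrac12h(\lambda-\gamma)-c,$$
contradicting (7). Each program thus certifies at most one of these $2^{J^n}$ systems.

*Lower bound in (b).* For $\omega:\mathcal G^n\to\mathcal G$, define
$$t_\omega(x,u)=\max_p\min\{b_p(x),\ \ell|u-\omega(p)|\},\qquad P_\omega(\cdot|x,u)=(1-t_\omega)\,\delta_{q_0(x)}+t_\omega\,\delta_{7e}.$$
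For $B=\chi_3$, the expected next value is $t_\omega(x,u)$. This function is $\ell$-Lipschitz in each variable, and at every state it vanishes for some input. The system therefore belongs to $\Sigma$, with $\gamma=c=0$.

Fix $p$ and put $\nu_p=(1-h)\delta_p+h\delta_{7e}$. By (7), every candidate satisfies
$$\Delta(p,\nu_p,d)\ge h(\lambda-\gamma)-c>0.$$
It follows from (3) that in any scenario program,
$$d\in C(p,u,\nu_p)\quad\Longrightarrow\quad k_d(p)\ne u. \tag{8}$$
We have $P_\omega(\cdot|p,u)=\nu_p$ whenever $|u-\omega(p)|\ge r$. Hence every $d$ that is feasible for $\omega$ satisfies $|k_d(p)-\omega(p)|<r$.

Suppose $d$ and $d'$ are feasible in the same program for systems with $\omega(p)<\omega'(p)$. Put $\bar u=\omega(p)+r$, so that $k_d(p)<\bar u<k_{d'}(p)$. Both systems have law $\nu_p$ at $(p,\bar u)$. The segment $[d,d']$ therefore lies in the convex set $C(p,\bar u,\nu_p)$. By continuity, some $d''$ on this segment has $k_{d''}(p)=\bar u$, contradicting (8).

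Each program thus certifies at most one of these $J^{J^n}$ systems. This argument did not use how $B_d$ depends on $d$. ∎

**Remark 4.** A mixed-binary program that becomes local and affine when its binary variables are fixed is a finite union of such programs. It therefore needs at least $m^2\log_2(a/200)$ binary variables to certify the class (6), and at least $J^n$ to certify $\Sigma$.

**Remark 5.** The bounds count programs fixed in advance and are not lower bounds on running time. They do not cover schemes that build a new program from an earlier solution. Nor do they cover programs, such as the Bellman linear program, in which only the optimizer need be a certificate. Theorems 2, 6, and 7(a) require an affine barrier, so they do not apply to the changes of variables in [9, 10]. Theorem 7(b) drops that requirement but keeps the scenario form.

## 6 Numerical Example

The room temperature model of [1, Section 7.3] is
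$$T^+=T+0.04(T_e-T)+G(T)u+w,\qquad G(T)=0.018(45-T).$$
Here $U=[0,1]$, $X_{in}=[22,23]$, $H=60$, and $w$ is centered Gaussian with variance $0.0025$. Since the noise is unbounded, we take $X=\mathbb R$ and $X_s=(17.5,27)$.

By Corollary 1, the hidden controller of (1) is $u\equiv1$. Under this input,
$$T^+=0.942\,T+0.04\,T_e+0.81+w.$$
For the ambient temperature $T_e=15$ used in [1] and [5], the equilibrium is about $24.3$. It lies inside the comfort zones of both papers, so this benchmark does not reveal the limitation.

Now let $T_e=22$ and $T(0)=23$. Under $u\equiv1$, the variable $T(60)$ has mean above $28.9$ and variance below $0.023$. Chebyshev's inequality gives
$$\mathbb P(T(60)<27)\le0.023/1.9^2<0.01.$$
Condition (1) therefore cannot certify any risk level $\rho\le0.99$, whatever the degrees of the barrier and the controller.

For comparison, use (5) with $B=(T-22)^2$, $c=0.0025$, and a constant controller $k\in[0,1]$ as the decision variable. Take $\psi=2G(T)(\bar\nu-22)$, which uses the heater gain but not $T_e$. Let $y_u$ be the mean of $T^+-22$ under input $u$. The left side of (5) is
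$$y_u^2+2y_u(y_k-y_u)-(T-22)^2=y_k^2-(y_k-y_u)^2-(T-22)^2.$$
For $T_e\in[15,22]$, the choice $k=0.04(22-T_e)/0.414$ lies in $U$ and gives $y_k=(0.96-0.018k)(T-22)$. The displayed expression is then nonpositive. With $\gamma=1$ and $\lambda=20.25$, this one program certifies risk $1.15/20.25<0.06$ for every $T_e\in[15,22]$.

## 7 Conclusion

When the barrier is affine in the decision variables, a convex synthesis program verifies one hidden controller. For the condition of [1] this controller is constant, and for any concave slack term it is independent of the system. Successor-dependent multipliers let it respond to the transitions at the current state, but no local affine program lets it use transitions elsewhere. On the linear and Lipschitz classes considered here, finite unions of such programs do no better than enumeration, up to constants in the exponent. For scenario programs on the Lipschitz class, nonlinear parametrization of the barrier does not help either. The corresponding question for adaptively chosen sequences of programs is not addressed here.

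## References

[1] A. Salamati, A. Lavaei, S. Soudjani, and M. Zamani. Data-driven verification and synthesis of stochastic systems via barrier certificates. arXiv:2111.10330.

[2] H. J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.

[3] S. Prajna, A. Jadbabaie, and G. J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Trans. Automatic Control*, 52(8):1415–1428, 2007.

[4] P. Jagtap, S. Soudjani, and M. Zamani. Formal synthesis of stochastic systems via control barrier certificates. *IEEE Trans. Automatic Control*, 66(7):3097–3110, 2021.

[5] Y. Chen, C. Shang, X. Huang, and X. Yin. Data-driven safe controller synthesis for deterministic systems: A posteriori method with validation tests. arXiv:2304.00729.

[6] G. C. Calafiore and M. C. Campi. The scenario approach to robust control design. *IEEE Trans. Automatic Control*, 51(5):742–753, 2006.

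[7] P. Mohajerin Esfahani, T. Sutter, and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Trans. Automatic Control*, 60(1):46–58, 2015.

[8] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati, and A. Lavaei. Data-driven formal methods for complex dynamical systems: A survey. arXiv:2607.27908.

[9] S. Prajna, P. A. Parrilo, and A. Rantzer. Nonlinear control synthesis by convex optimization. *IEEE Trans. Automatic Control*, 49(2):310–314, 2004.

[10] C. De Persis and P. Tesi. Formulas for data-driven control: Stabilization, optimality, and robustness. *IEEE Trans. Automatic Control*, 65(3):909–924, 2020.

[11] When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821.

[12] S. Grammatico, F. Blanchini, and A. Caiti. Control-sharing and merging control Lyapunov functions. *IEEE Trans. Automatic Control*, 59(1):107–119, 2014.

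[13] B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae*, 14:132–137, 1929.

[14] K. Fan. A minimax inequality and applications. In *Inequalities III*, pages 103–113. Academic Press, 1972.

[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[16] M. Lubin, J. P. Vielma, and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research*, 47(1):720–749, 2022.

[17] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

[18] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

## Appendix A: Measurability of the Hidden Controller

Let $Z$ be $U$ or $\mathcal P(U)$. Fix a Borel map $\operatorname{sel}$ that chooses a point from each nonempty compact subset of $Z$ [18, Theorem 12.13].

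In each part of Theorem 2, the admissible choices at $x$ form a nonempty set $Z(x)=\bigcap_{d\in D}E_{x,d}$, where $E\subset X_s\times D\times Z$ is Borel with compact sections $E_{x,d}$. In parts (a)–(c), the section is defined by inequality (4) if $d\in F_x(\mathcal S)$, and equals $Z$ otherwise. In part (d), it is $\{u:\varphi(x,u,d)\le0\}$.

Let $Y\subset Z$ be compact. Then $Z(x)\cap Y=\emptyset$ if and only if
$$Y\cap E_{x,d_1}\cap\dots\cap E_{x,d_r}=\emptyset$$
for some $r$ and some $d_1,\dots,d_r$. For fixed $r$, this condition is Borel in $(x,d_1,\dots,d_r)$, because a Borel set with compact sections has a Borel projection [18, Theorem 28.8]. Hence $\{x:Z(x)\cap Y=\emptyset\}$ is analytic, and so universally measurable.

The conditions of missing a compact set $Y$ generate the Borel σ-algebra on the compact subsets of $Z$. Therefore $x\mapsto\operatorname{sel}(Z(x))$ is universally measurable. ∎
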